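\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Glob}{\square}
\newcommand{\Ev}{\Diamond}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\Rel}{\mathbin{\mathcal{R}}}
\newcommand{\upd}{\mathit{update}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Log}{\mathit{log}}
\newcommand{\Adm}{\mathit{Adm}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\len}{\mathit{len}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Live Synthesis from Bounded Input--Output Logs Is 3NEXPTIME-Complete for LTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Live Synthesis from Bounded Logs}
\institute{}
\maketitle

\begin{abstract}
A live update replaces a running implementation, and the replacement inherits the obligations that are still open. Live synthesis, introduced by Finkbeiner, Klein, and Metzger, treats a single update in which the new implementation knows either the entire past execution or nothing of it. We study systems that are updated any number of times, possibly infinitely often, and in which every new implementation is started from a \emph{log} of the last $k$ steps. The log records all inputs and outputs, implementations are finite-state, and nothing else survives an update. Specifications are written in LTL, optionally together with LiveLTL formulas for the individual versions. We show that it is 3NEXPTIME-complete to decide whether a specification can be realized in this way for \emph{some} $k$. If it can, then a realization with a log of elementary length can be constructed. The lower bound already holds for specifications that do not mention updates, where the problem asks for a controller that depends only on a sliding window of its trace.
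\end{abstract}

\section{Introduction}

Reactive synthesis turns a temporal specification into a correct implementation~\cite{PR89}. A system that must never stop needs more than one implementation, because it is patched, migrated, and adapted to new requirements while it runs. Finkbeiner, Klein, and Metzger~\cite{FKM21} made this a synthesis problem. Their logic LiveLTL passes the open obligations of the old implementation on to the new one, and they solve two variants of the problem in 2EXPTIME. A \emph{finite trace} update is built for one fully known execution. A \emph{universal} update is told nothing about the execution that precedes it.

Neither extreme suits a system that runs forever. Its entire execution cannot be stored, and without any information even simple updates fail. An arbiter that must answer every request, and must not issue unrequested grants, has to know whether a request is pending. This is why the universal updates to full arbiters in the experiments of~\cite{FKM21} are unrealizable. What a running system usually does have is a log of its recent behavior. In this paper, we ask whether a specification can be maintained through an arbitrary sequence of updates if each new implementation sees only the last $k$ steps, for a suitable~$k$.

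The log is written by the very implementations that we synthesize. Wherever the specification leaves a choice of outputs, they can use it to inform their successors. Wherever it leaves no choice for $k$ steps, different pasts become indistinguishable, and one successor has to serve all of them. Moreover, if updates never cease, then obligations must not be passed on forever. Whether an output is a real choice thus depends on a measure of progress, and the progress that can be remembered depends on the available choices.

We show that the problem is nevertheless decidable, and we determine its complexity. For LTL specifications, finite-state implementations, and logs that contain all inputs and outputs, it is \textbf{3NEXPTIME-complete}. The upper bound covers every update policy that is expressible in LTL, and requirements that change from version to version under the LiveLTL semantics. By the time hierarchy theorem, the problem is strictly harder than both extremes.

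For the upper bound, we show that a bounded number of restart points, independent of $k$, suffices for all updates at which the log is ambiguous. Between restart points, the system plays a game of perfect information. Conversely, winning strategies for these games can be made to reveal their state through the log. For the lower bound, we use liveness to take away every choice: a formula of polynomial size forces the system to repeat names of doubly exponential length, although the formula never compares two names.

\section{Running Example -- Link Outage}\label{sec:example}

We adapt the relay station of~\cite{FKM21}. A satellite receives measurements $m$ from a base station and answers them with instructions $i$. It can also send reports $r$. The input $d$ signals that the link is down. Assuming $\Glob\Ev\neg d$, we require
\begin{align*}
\varphi_1 &:= \Glob(m\rightarrow\Next\Ev i),\\
\varphi_2 &:= (m\Rel\neg i)\wedge\Glob\bigl(i\wedge\neg m\rightarrow\Next(m\Rel\neg i)\bigr),\\
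\varphi_3 &:= \Glob\bigl(d\rightarrow\Next(\neg i\wedge\neg r)\bigr).
\end{align*}
That is, measurements are answered, there are no spurious instructions, and the satellite is silent during an outage.

If updates can occur at any time, then no log is long enough. Consider two outages of $k+1$ steps, of which only one begins with a measurement. An update at the end of the outage sees the same log in both cases. If no further measurement arrives, then one case requires an instruction and the other forbids it.

Two modifications make a log of length one sufficient. First, if reports are allowed during an outage, then the satellite can set $r$ exactly when a measurement is pending. The free output carries the obligation. Second, we can assume the update policy $\Glob(d\rightarrow\Next\neg\upd)$. The running implementation then remembers the measurement during the outage and answers it before it is replaced. This solution needs memory \emph{between} updates: no controller that depends only on a window of the trace is correct. A general solution has to combine both effects.

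\section{Preliminaries}

\emph{Linear Temporal Logic.}
The atomic propositions $AP=I\uplus O$ consist of inputs and outputs. We write $\Sigma=2^{AP}$, and $\out(a)=a\cap O$ for the output of a letter~$a$. For a word $\sigma=\sigma_0\sigma_1\ldots$, let $\sigma[s,t]=\sigma_s\ldots\sigma_{t-1}$. We use LTL with next $\Next$, until $\Until$, release $\Rel$, eventually $\Ev$, and globally $\Glob$. The size of a formula is its number of distinct subformulas.

\smallskip\noindent
\emph{Transition Systems.}
An implementation is a finite transition system $TS=(M,m_0,\tau,\out)$ with $\tau:M\times2^I\to M$ and $\out:M\to2^O$. The output of a step is thus fixed before its input is read. If $\out(a)=\out(m)$, then we write $m\cdot a=\tau(m,a\cap I)$. Otherwise, $m\cdot a$ is undefined. This notation extends to words. The finite traces are the words $\eta$ for which $m_0\cdot\eta$ is defined, and the traces are their infinite limits. $TS$ \emph{realizes} $\varphi$ if all its traces satisfy $\varphi$.

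\smallskip\noindent
\emph{Automata and Counting Vectors.}
For an LTL formula $\varphi$, let $(Q,q_0,\Delta,F)$ be a nondeterministic B\"uchi automaton for $\neg\varphi$ with $2^{O(|\varphi|)}$ states~\cite{VW94}. A run is \emph{bad} if it visits $F$ infinitely often. Hence a word satisfies $\varphi$ iff it has no bad run from $q_0$. As in bounded synthesis~\cite{SF07,FJR09}, we count visits to $F$. A \emph{vector} is a map $x:Q\to\mathbb N\cup\{-\infty\}$, and its \emph{support} is $\{q\mid x(q)\geq0\}$. Vectors are ordered pointwise, with join $\vee$. Empty maxima are $-\infty$. We define
\[
(x\cdot a)(q')=\max\{x(q)+[q'\in F]\mid(q,a,q')\in\Delta\},
\]
where $[q'\in F]$ is $1$ or $0$, and extend this to words. The operation is monotone and distributes over joins. The initial vector $x_0$ is $0$ at $q_0$ and $-\infty$ elsewhere.

\begin{lemma}[Counting]\label{lem:count}
\begin{enumerate}
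\item If the entries of $x\cdot\sigma[0,t]$ are bounded from above independently of $t$, then $\sigma$ has no bad run from the support of $x$.
\item Consider a finite graph with $\Sigma$-labeled edges in which all infinite paths from an initial node satisfy $\varphi$. For a node $p$, let $c(p)$ be the join of the vectors $x_0\cdot w$, where $w$ labels a path from the initial node to $p$. Then the entries of $c(p)$ are at most $|Q|$ times the number of nodes, and $c(p)\cdot a\leq c(p')$ for every $a$-edge from $p$ to $p'$.
\end{enumerate}
\end{lemma}
\begin{proof}
A bad run produces unbounded entries. For the second claim, a larger entry yields a path and a run that visit the same node and the same state of $F$ twice. Repeating this cycle gives a bad run. The inequality is immediate.\qed
\end{proof}

\noindent
\emph{Games.}
We use two standard results. A B\"uchi automaton with $n$ states, and its complement, can be translated into deterministic parity automata with $2^{O(n\log n)}$ states~\cite{Pit06}. In a finite game with a Rabin objective, the player with that objective has a positional winning strategy whenever she wins, and deciding whether she wins is in NP~\cite{EJ88}.

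\section{Live Updates from Logs}

Updates are triggered by an input $\upd\in I$. A letter that contains it is an \emph{update letter}, and it is the last step of the running implementation. The \emph{log} $\Log_k(\eta)$ consists of the last $k$ letters of $\eta$, or of all of $\eta$ if $\eta$ is shorter.

\begin{definition}[Log-Based Live System]
For $k\geq1$, a $k$-log system consists of a finite transition system $TS_\ell$ for every word $\ell\in\Sigma^{\leq k}$. Its execution begins with $TS_\epsilon$. Whenever the finite trace $\eta$ produced so far ends in an update letter, the running system is discarded, and $TS_{\Log_k(\eta)}$ is started in its initial state.
\end{definition}

A $k$-log system is itself a finite transition system. Its states consist of the current log, the running implementation, and the state of that implementation. An update with log $\ell$ always leads to the same state, which we denote by $m_\ell$. Conversely, a finite transition system whose state after an update letter is determined by the log gives a $k$-log system with the same traces.

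We next recall the semantics of LiveLTL~\cite{FKM21}. For a formula in positive normal form and a position $e$, the relation $\vDash_e$ is defined like the LTL semantics, except that release is cut off at $e$. We have $\sigma,t\vDash_e\alpha\Rel\beta$ iff $\beta$ holds at all positions in $[t,e)$, or $\alpha$ holds at some $j\in[t,e)$ and $\beta$ at all positions in $[t,j]$. Pending until formulas remain in force beyond $e$. Let $\mathit{end}(t)$ be the least $e>t$ such that $\sigma_{e-1}$ is an update letter, or $\infty$ if there is none.

\begin{definition}[Live Specification]
A live specification consists of an LTL assumption $\rho$, an LTL guarantee $\psi$, and formulas $\varphi_0,\ldots,\varphi_r$ in positive normal form, with selector inputs $\mathit{sel}_1,\ldots,\mathit{sel}_r$. A word $\sigma$ satisfies it if $\sigma$ violates $\rho$, or if $\sigma$ satisfies $\psi$, $\sigma,0\vDash_{\mathit{end}(0)}\varphi_0$, and $\sigma,t+1\vDash_{\mathit{end}(t+1)}\varphi_j$ whenever $\sigma_t$ contains $\upd$ and $\mathit{sel}_j$.
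\end{definition}

The assumption can restrict the times, the number, and the order of the updates. With $\rho=\psi=\mathit{true}$, words with a single update are evaluated as in~\cite{FKM21}.

\begin{lemma}[Reduction to LTL]\label{lem:ltl}
Every live specification is equivalent to an LTL formula of linear size.
\end{lemma}
\begin{proof}
Write $u$ for $\upd$. Let $\alpha^-$ result from $\alpha$ by replacing all release subformulas with $\mathit{true}$. Let $(\cdot)^+$ preserve literals and Boolean connectives, and put
\begin{align*}
(\Next\alpha)^+&=(\neg u\wedge\Next\alpha^+)\vee(u\wedge\Next\alpha^-),\\
(\alpha\Until\beta)^+&=(\alpha^+\wedge\neg u)\Until\bigl(\beta^+\vee(\alpha^+\wedge u\wedge\Next(\alpha^-\Until\beta^-))\bigr),\\
(\alpha\Rel\beta)^+&=(\alpha^+\vee u)\Rel\beta^+.
\end{align*}
By induction on $\alpha$, $\sigma,t\vDash_e\alpha$ is equivalent to $\sigma,t\vDash\alpha^-$ if $t\geq e$, and to $\sigma,t\vDash\alpha^+$ if $e=\mathit{end}(t)$. The formula is $\rho\rightarrow\bigl(\psi\wedge\varphi_0^+\wedge\bigwedge_{j}\Glob(u\wedge\mathit{sel}_j\rightarrow\Next\varphi_j^+)\bigr)$.\qed
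\end{proof}

\begin{definition}[Bounded-Log Live Synthesis]
Given $I$, $O$, and an LTL formula or a live specification, the bounded-log live synthesis problem is to decide whether the specification is realized by a $k$-log system for some $k$.
\end{definition}

\begin{theorem}[Complexity]\label{th:main}
The bounded-log live synthesis problem is 3NEXPTIME-complete. For positive instances, a $k$-log system with $k$ elementary in the size of the instance can be constructed. Hardness holds for LTL formulas that do not mention $\upd$.
\end{theorem}

The next two sections prove the theorem. By Lemma~\ref{lem:ltl}, we fix an LTL formula $\varphi$, together with its automaton.

\section{Handover Invariants}

This section gives a sufficient condition for realizability that does not mention the length of the log. Section~\ref{sec:synthesis} shows that it is also necessary.

\subsection{Crowds}

Let $\cV$ be a finite, downward closed set of vectors with $x_0\in\cV$. The \emph{admissible} outputs of $x\in\cV$ are
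\[
\Adm(x)=\{o\in2^O\mid x\cdot a\in\cV\text{ for all }a\text{ with }\out(a)=o\}.
\]
If $x\leq y$, then $\Adm(y)\subseteq\Adm(x)$. The vector $x$ is \emph{free} if it has at least two admissible outputs. A nonempty word $w$ is a \emph{forced cycle} of $x$ if $x\cdot w=x$ and $\Adm(x\cdot w')=\{\out(a)\}$ for every prefix $w'a$ of $w$. For a periodic infinite word $\pi$, let
\[
Z(\pi)=\{x\in\cV\mid x\text{ has a forced cycle }w\text{ with }w^\omega=\pi\}.
\]
Powers of forced cycles are forced cycles, so the vectors in $Z(\pi)$ have a common forced cycle. They represent pasts that the environment can make indistinguishable in the log, like the two outages in Section~\ref{sec:example}.

The running implementation still knows which past is the real one, so it can treat such vectors differently. A \emph{prescription} for $X\subseteq\cV$ is a map $g:X\to2^O$. After a letter $a$, the vectors that remain consistent with the log are
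\[
X\cdot_g a=\{x\cdot a\mid x\in X,\ g(x)=\out(a)\}.
\]

\begin{definition}[Handover Invariant]
Let $\cC$ be a family of subsets of $\cV$, called \emph{crowds}, that contains all singletons and is closed under subsets. A prescription $g$ for $X$ is \emph{safe} if $X\cdot_g a\in\cC$ for all letters $a$, and $\bigvee(X\cdot_g a)\in\cV$ for all update letters $a$. The pair $(\cV,\cC)$ is a handover invariant if
\begin{description}
\item[(I1)] every crowd has a safe prescription, and
\item[(I2)] every set $Z(\pi)$ is a crowd.
\end{description}
\end{definition}

Safe prescriptions assign only admissible outputs. In particular, every vector in a handover invariant has an admissible output. We need two further facts.

\begin{lemma}\label{lem:peel}
Let $(\cV,\cC)$ be a handover invariant.
\begin{enumerate}
\item If a safe prescription for $X$ is constant and $x\in X$ is free, then it remains safe when the output of $x$ is changed to another admissible output.
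\item If $\emptyset\neq X\subseteq Z(\pi)$ and $\bigvee X\in\cV$, then $\bigvee X\in Z(\pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, each new successor set is a singleton in $\cV$ or a subset of an old successor set. For the second, let $w$ be a common forced cycle of $X$ with $w^\omega=\pi$, and let $y=\bigvee X$. Then $y\cdot w=y$. By induction on the prefix $w'a$ of $w$, the vector $y\cdot w'$ lies in $\cV$, and $\Adm(y\cdot w')$ is a nonempty subset of $\{\out(a)\}$.\qed
\end{proof}

\subsection{Markers}

The log has no time stamps, so the system needs points of reference that can be recognized from the letters alone. We use a causal variant of Krieger's marker lemma~\cite[Lemma~10.1.8]{LM95}.

Fix $D\geq1$ and a linear order on $\Sigma^{2D}$. For a word $\sigma$ and a time $t\geq2D$, let $z_t=\sigma[t-2D,t]$. A time $t\geq3D$ is a \emph{marker} if $z_t<z_{t-j}$ for all $1\leq j\leq D$.

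A time $t$ is \emph{periodic} if $z_t$ has a period $p\leq D$. If $p'\leq D$ is another period, then $\sigma_{t-p}=\sigma_{t-p-p'}=\sigma_{t-p'}$, so appending this letter to $z_t$ preserves both periods. By iteration, all these periods continue $z_t$ with the same periodic infinite word $\pi_t$. Its first letter is the \emph{predicted} letter. A time $t$ is \emph{quiet} if it is periodic, it is not a marker, and $\sigma_t$ is the predicted letter. In that case, $t+1$ is periodic, and $\pi_t=\sigma_t\pi_{t+1}$.

\begin{lemma}[Markers]\label{lem:marker}
Let $E\geq1$ and $S=|\Sigma|^{2D}$. Any $S(E+2D)$ consecutive times $t\geq3D$ contain a marker followed by $D$ times that are not markers, or contain $E$ consecutive quiet times.
\end{lemma}
\begin{proof}
If $t<t'\leq t+D$ are markers, then $z_{t'}<z_t$. A chain of such markers thus has at most $S$ elements. This gives the first alternative if one of the first $S(E+D)$ times is a marker.

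Otherwise, $\mu_t=\min\{z_{t-D+1},\ldots,z_t\}$ does not decrease during these times. It is therefore equal to some word $z$ for $E+D$ consecutive times. Let $t$ be one of the first $E$ of them, and let $s\leq t$ be maximal with $z_s=z$. Then $t<s+D\leq t+D$, so $\mu_{s+D}=z$. Hence $z_{s'}=z$ for some $s'$ with $t<s'\leq s+D$. The word $\sigma[s-2D,s']$ has period $s'-s$ and contains $\sigma[t-2D,t+1]$. Thus $t$ is quiet.\qed
\end{proof}

\subsection{From Invariants to Live Systems}

\begin{lemma}[Construction]\label{lem:construct}
From a handover invariant $(\cV,\cC)$, one can construct a $k$-log system that realizes $\varphi$, with $k$ elementary in $|\cV|+|\Sigma|$.
\end{lemma}
\begin{proof}
Let $N=|\cV|$, $J=N^N+1$, $D=N2^NJ$, and $E=(NJ+2)D$. Besides the last $3D$ letters, the system stores a vector $x$, a crowd $X$, and a set $\cY$ of nonempty crowds, with $x\in X\in\cY$. Initially, $x=x_0$, $X=\{x_0\}$, and $\cY=\{X\}$. Intuitively, $X$ contains the vectors that a reader of the whole log considers possible, and $\cY$ contains the crowds that a reader who starts at the last marker considers possible. A \emph{token} is a pair $(y,Y)$ with $y\in Y\in\cY$. It is free if $y$ is free.

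At time $t$, the system applies the following rules in order.
\begin{enumerate}
\item If $t$ is a marker, then $\cY$ becomes the set of all nonempty crowds.
\item If $\bigcup\cY$ is a crowd, then $X:=\bigcup\cY$ and $\cY:=\{X\}$.
\item If $\cY=\{X\}$, $t$ is periodic, and $X\subseteq Z(\pi_t)$, then $X:=Z(\pi_t)$ and $\cY:=\{X\}$.
\item Safe prescriptions $g_Y$ for all $Y\in\cY$ are chosen, as a function of $\cY$ and the last $3D$ letters. If some token is free, then the choice must satisfy two conditions. If $|\cY|\geq2$, then not all tokens receive the same output. If $|\cY|=1$ and $t$ is periodic, then not all tokens receive the output of the predicted letter. The system outputs $g_X(x)$.
\item Let $a$ be the resulting letter. Then $x$ becomes $x\cdot a$, and every $Y\in\cY$, including $X$, becomes $Y\cdot_{g_Y}a$. Empty crowds are dropped. If $a$ is an update letter, then every crowd $Y$ is further replaced by $\{\bigvee Y\}$, and $x$ becomes the element of $X$.
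\end{enumerate}
The choice in rule~4 exists by (I1) and Lemma~\ref{lem:peel}(1). We always have $x_0\cdot\sigma[0,t]\leq x\in\cV$, so the system realizes $\varphi$ by Lemma~\ref{lem:count}. It remains to show that the log determines the state after an update.

\smallskip\noindent
\emph{Claim 1. If none of $t+1,\ldots,t+D$ is a marker, then $|\cY|=1$ after rule~2 at time $t+D$.}
Suppose not. Since only rule~1 increases $|\cY|$, we have $|\cY|\geq2$ throughout. There are at most $N2^N$ tokens, and their number does not increase. It is therefore constant during $J$ consecutive steps. In such a step, all tokens receive the output of the actual letter $a$. Hence none of them is free, and each vector $y$ moves to $y\cdot a$. The joins in rule~5 have no effect, since they would otherwise reduce the number of tokens.

Consider the map that sends each vector present at the first of these steps to its current value. There are at most $N^N$ such maps, so one of them occurs twice. At its first occurrence, the vectors of $\bigcup\cY$ have a common forced cycle. By (I2), they form a crowd, which contradicts rule~2.

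\smallskip\noindent
\emph{Claim 2. At the last of $E$ consecutive quiet times, rule~3 applies.}
By Claim~1, $\cY=\{X\}$ holds after the first $D$ steps. As long as rule~3 does not apply, $|X|$ does not increase. If the rule did not apply in the next $NJD$ steps, then $|X|$ would be constant during $JD$ consecutive steps. In these steps, all vectors receive the predicted output, so none is free. Let $p\leq D$ be a period of the predicted word. The map from the proof of Claim~1 repeats at two times $t<t'$ whose distance is a multiple of $p$. Then $X\subseteq Z(\pi_t)$ at time $t$, a contradiction.

Once rule~3 applies at a quiet time $t$, all vectors of $X$ move into $Z(\pi_{t+1})$. By Lemma~\ref{lem:peel}(2), so does their join in case of an update. Hence the rule applies at all remaining times of the interval.

\smallskip
Now let $k=3D+|\Sigma|^{2D}(E+2D)$, and consider two finite traces with the same last $k$ letters, aligned at their ends. After the first $3D$ of these letters, both executions store the same $3D$ letters. We apply Lemma~\ref{lem:marker} to the remaining times.

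In the first alternative, the executions have the same $\cY$ from the marker on, because the evolution of $\cY$ depends only on $\cY$ and the letters. By Claim~1, they also have the same $X$ after $D$ steps. In the second alternative, they both reach $X=Z(\pi_t)$ and $\cY=\{X\}$ by Claim~2. The evolution of $(X,\cY)$ does not depend on $x$, so in both cases the executions end with the same $X$ and $\cY$. If the last letter is an update letter, then $X=\{x\}$, and the states coincide.\qed
\end{proof}

\section{Synthesis and Complexity}\label{sec:synthesis}

The entries of the vectors in a handover invariant have no a priori bound. We now replace invariants by certificates of bounded size.

\subsection{Handover Games}

The \emph{profile} of a word $w$ is the map $P_w:Q\times Q\to\{-\infty,0,1\}$ defined as follows. The value $P_w(q,q')$ is $-\infty$ if there is no run from $q$ to $q'$ on $w$. It is $1$ if some such run takes a transition into $F$, and $0$ otherwise. The profile of $ww'$ is determined by $P_w$ and $P_{w'}$, and there are at most $K=3^{|Q|^2}$ profiles. We define
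\[
(x\circ w)(q')=\max_{q}\bigl(x(q)+P_w(q,q')\bigr).
\]
This operation counts at most one visit to $F$ in $w$. It is monotone and satisfies
\[
x\circ\epsilon=x,\qquad x\circ a=x\cdot a,\qquad x\circ ww'\leq(x\circ w)\circ w',\qquad x\circ w\leq x\cdot w.
\]
A \emph{lasso} is a pair of words $(u,v)$ with $v\neq\epsilon$, $|uv|\leq K$, and $P_u=P_{uv}$. Every infinite word has a prefix $uv$ such that $(u,v)$ is a lasso.

An \emph{address} is either the symbol $\mathit{init}$ or a pair $(v,w)$ of nonempty words of length at most $K$. The pair stands for an update that follows many forced repetitions of $v$ and then a word with the profile of $w$. An \emph{assignment} $h$ maps addresses to vectors, with $h(\mathit{init})=x_0$.

\begin{definition}[Handover Game]
For an assignment $h$ and an address $e$, the game $\mathcal G_h(e)$ builds a word $\eta$ and maintains a \emph{tag}, which is empty or a pair of words. Initially, $\eta$ and the tag are empty. In each round, the system offers a nonempty set of outputs and marks one of them as the \emph{default}. The round is \emph{tight} if the offer is a singleton. The environment appends a letter $a$ with an offered output to $\eta$ and takes one of three actions.
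\begin{description}
\item[Release] is always allowed. The tag becomes empty.
\item[Bind] is allowed if, for some lasso $(u,v)$, the last $|uv|$ rounds, including the current one, are tight, spell $uv$, and contain no earlier bind. The tag becomes $(v,\epsilon)$.
\item[Keep] is allowed if the tag is a pair $(v,w)$ and $\out(a)$ is the default. If $a$ is not an update letter, then $w$ is replaced by the shortest prefix of $wa$ with profile $P_{wa}$. If $a$ is an update letter, then the play \emph{ends at} the address $(v,wa)$, and the system wins iff $h(e)\circ\eta\leq h(v,wa)$.
\end{description}
A \emph{checkpoint} is a round with a bind, or a non-tight round with a release. The system wins an infinite play if its word has no bad run from the support of $h(e)$, or if the play has finitely many checkpoints and infinitely many non-tight rounds. The assignment $h$ is a \emph{certificate} if the system wins $\mathcal G_h(e)$ for every address $e$.
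\end{definition}

In a tag $(v,w)$, the prefixes of $w$ have distinct profiles. Hence $|w|<K$, and $(v,wa)$ is indeed an address. A nonempty tag expresses that other pasts may share the current log. The defaults let all of them survive the next update together. The second way of winning an infinite play reflects that finitely many choices suffice to separate these pasts.

The game $\mathcal G_h(e)$ can be played on a finite arena of size $|\Sigma|^{O(K)}$. A position records $P_\eta$, the tag, the kind of the last round, and up to $K$ letters of the most recent consecutive tight rounds after the last bind. It also records the state of a deterministic parity automaton that checks the absence of bad runs. The objective is the disjunction of a parity condition and one Rabin pair, which is a Rabin condition.

\subsection{Upper Bound}

\begin{lemma}[From Systems to Certificates]\label{lem:cert}
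If a $k$-log system realizes $\varphi$, then there is a certificate.
\end{lemma}
\begin{proof}
View the system as one transition system, and let $c(m)$ be the vectors from Lemma~\ref{lem:count}. Let $\cV$ be their downward closure, and let $\Adm$ refer to $\cV$. If $y\leq c(m)$, then $\out(m)\in\Adm(y)$, and $y\cdot a\leq c(m\cdot a)$ whenever $m\cdot a$ is defined. An induction on $z'$ gives the following observation.
\begin{quote}
$(*)$ Let $x\circ z\leq c(m)$, and let $\Adm(x\circ zz'')=\{\out(a)\}$ for every prefix $z''a$ of $z'$. Then $m\cdot z'$ is defined, and $x\circ zz'\leq c(m\cdot z')$.
\end{quote}
We define $h(v,w)=c(m_\ell)$ for $\ell=\Log_k(v^kw)$ and show how to win $\mathcal G_h(e)$.

\smallskip\noindent
\emph{The strategy.} The system stores a vector $x$, initially $h(e)$, and the word $z$ played since the last checkpoint. It offers $\Adm(x\circ z)$. At the end of a checkpoint, it replaces $(x,z)$ by $(x\circ z,\epsilon)$. Since $x\circ za\leq(x\circ z)\cdot a$, we always have
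\[
h(e)\circ\eta\;\leq\;x\circ z\;\in\;\cV.
\]
While the tag is $(v,w)$, the last checkpoint is the last bind, so $P_z=P_w$. During this time, the system also stores a state $m$ such that $x\leq c(m)$, the log in $m$ is $\Log_k(v^k)$, and $m\cdot w$ is defined. Its default is $\out(m\cdot w)$, which is admissible because $x\circ z=x\circ w\leq c(m\cdot w)$. With an empty tag, the default is arbitrary.

A keep preserves the properties of $m$, because the new $w$ is a prefix of $wa$. We show that a suitable $m$ exists at a bind. Here $z=z_0uv$ for a lasso $(u,v)$, and the rounds of $uv$ were tight. Choose $m'$ with $x\circ z\leq c(m')$. For every $j\geq0$ and every prefix $v'a$ of $v$, the words $zv^jv'$ and $z_0uv'$ have the same profile. Hence $\Adm(x\circ zv^jv')=\{\out(a)\}$. By $(*)$, the state $m=m'\cdot v^k$ is defined, and $x\circ z=x\circ zv^k\leq c(m)$, as required.

\smallskip\noindent
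\emph{Finite plays.} If the play ends at $(v,wa)$, then $m\cdot wa=m_\ell$ for $\ell=\Log_k(v^kwa)$. Therefore $h(e)\circ\eta\leq x\circ wa\leq c(m_\ell)=h(v,wa)$.

\smallskip\noindent
\emph{Infinite plays.} Consider a run from the support of $h(e)$. Suppose first that there are infinitely many checkpoints. At the checkpoints, evaluate $x$ at the current state of the run. These values are nonnegative and do not decrease, and they increase whenever the run has entered $F$ since the previous checkpoint. Since $\cV$ is finite, the run is not bad.

Now suppose that there are finitely many checkpoints. If infinitely many rounds are not tight, then the system wins by definition. Otherwise, from some point on, all rounds are tight and none is a checkpoint. At this point, the run is in the support of $y=x\circ z$, and $y\leq c(m')$ for some $m'$. By $(*)$, $m'\cdot z'$ is defined for all prefixes $z'$ of the remaining word. Then $y\cdot z'\leq c(m'\cdot z')$ is bounded, and the run is not bad by Lemma~\ref{lem:count}.\qed
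\end{proof}

\begin{lemma}[From Certificates to Invariants]\label{lem:inv}
From a certificate, one can construct a handover invariant of size elementary in $|Q|+|\Sigma|$.
\end{lemma}
\begin{proof}
Fix positional winning strategies on disjoint arenas for the games $\mathcal G_h(e)$. By a \emph{position} we now mean a position at the beginning of a round that is reachable under these strategies. It has a tag, an offer, and a default. Let $s_e$ be the initial position of $\mathcal G_h(e)$. We regard a keep that ends a play at $e$ as a move to $s_e$.

\smallskip\noindent
\emph{Groups.} A \emph{group} is either a single position with an empty tag or a nonempty set of positions with the same nonempty tag. Let $G_v$ be the set of all positions with tag $(v,\epsilon)$.

In a group $G$, each position $s$ receives an output $\gamma_G(s)$. This is its default, with one exception. If the tag is nonempty, all defaults agree, and some offer is not a singleton, then one position with such an offer, the \emph{leaver}, receives a different output from its offer.

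For a letter $a$, we move all $s\in G$ with $\gamma_G(s)=\out(a)$. The move is a release if $s$ is the leaver or has an empty tag, and a keep otherwise. If any position is moved, then the results form a group $G\cdot a$. This group is a singleton if $a$ is an update letter.

Consider the graph whose nodes are the pairs $(G,s)$ with $s\in G$. The initial node is $(\{s_{\mathit{init}}\},s_{\mathit{init}})$. The $a$-edges from $(G,s)$ lead
\begin{enumerate}
\item[(i)] to $(G\cdot a,s')$, if $\gamma_G(s)=\out(a)$ and $s$ is moved to $s'$ as above,
\item[(ii)] to $(\{s'\},s')$, if playing $a$ with a release leads from $s$ to $s'$, and
\item[(iii)] to $(G_v,s')$, if playing $a$ with a bind leads from $s$ to a position $s'$ with tag $(v,\epsilon)$.
\end{enumerate}

\noindent
\emph{All infinite paths from the initial node satisfy $\varphi$.} Cut such a path wherever a play ends. The pieces are plays that follow the winning strategies, in games for addresses $e_0=\mathit{init},e_1,e_2,\ldots$ Consider a run from $q_0$, and let $q_j$ be its state at the beginning of piece $j$. The values $h(e_j)(q_j)$ are nonnegative and do not decrease. They increase after every finite piece in which the run enters $F$. As there are finitely many addresses, the run is not bad if there are infinitely many pieces.

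Otherwise, the last piece is an infinite play won by the system, and the run enters it in the support of the corresponding $h(e_j)$. We need to exclude that this play has finitely many checkpoints and infinitely many non-tight rounds. After the last checkpoint, there is no edge of type~(iii), so the group never grows. Every non-tight round is then a keep. In such a round, either the defaults in the group differ or another position is the leaver. In both cases, the group shrinks. This can happen only finitely often.

\smallskip\noindent
\emph{The invariant.} Let $c(G,s)$ be the vectors from Lemma~\ref{lem:count}, and let $\cV$ be their downward closure. A set $X$ is a crowd if there is a group $G$ such that every $x\in X$ satisfies $x\leq c(G,s_x)$ for some $s_x\in G$. By the edges of type~(i), the prescription $g(x)=\gamma_G(s_x)$ is safe. This proves (I1).

For (I2), note that the edges of type~(ii) make every output offered at $s$ admissible for every $x\leq c(G,s)$. Let $w$ be a common forced cycle of $Z(\pi)$ with $w^\omega=\pi$. Choose a lasso $(u,v)$ and a word $z$ such that $uvz$ is a power of $w$.

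Let $x\in Z(\pi)$, say $x\leq c(G,s)$. We read $uvz$ from $(G,s)$, using edges of type~(ii) before the last letter of $uv$, an edge of type~(iii) for that letter, and edges of type~(i) for $z$. After a prefix $w'$, the vector $x\cdot w'$ is below the vector of the current node. The current offer therefore consists of just the output of the next letter. Thus all rounds are tight, and the required edges exist. The path ends in a node $(G_v\cdot z,s')$ with $x=x\cdot uvz\leq c(G_v\cdot z,s')$. The group $G_v\cdot z$ does not depend on $x$, so $Z(\pi)$ is a crowd.

The number of nodes is elementary, and by Lemma~\ref{lem:count} so is the size of the invariant.\qed
\end{proof}

Lemmas~\ref{lem:construct}, \ref{lem:cert}, and~\ref{lem:inv} together give the following characterization.

\begin{theorem}[Characterization]\label{th:char}
The formula $\varphi$ is realized by a $k$-log system for some $k$ iff it has a certificate iff it has a handover invariant.
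\end{theorem}

\begin{proof}[Theorem~\ref{th:main}, upper bound]
There are $H=|\Sigma|^{O(K)}$ addresses. The games depend on $h$ only through the supports and through comparisons $i\leq j$ and $i+1\leq j$ between entries. We can therefore replace the nonnegative entries by their ranks, which lie in $\{0,\ldots,H|Q|\}$. The algorithm guesses such an assignment and verifies $H$ Rabin games of size $|\Sigma|^{O(K)}$ in nondeterministic polynomial time. Since $K=3^{|Q|^2}$ and $|Q|=2^{O(|\varphi|)}$, the total time is triply exponential. Lemmas~\ref{lem:inv} and~\ref{lem:construct} then construct a system with an elementary log.\qed
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

A \emph{window system} is a system whose output is always a function of the last $k$ letters. It is a $k$-log system. Conversely, a $k$-log system behaves like a window system if the environment updates in every step. The formula that we construct does not mention $\upd$, so it suffices to consider window systems.

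We reduce from a tiling problem. An instance consists of $n\geq2$ in unary, a finite set of tiles $\Gamma$, relations $R_0,R_1\subseteq\Gamma^2$, and a tile $s_0$. Let $L=2^{2^n-1}$. A word $u\in\{0,1\}^L$ denotes a cell of the torus with side length $2^{L/2}$. Its bits at positions of parity $\delta$ give coordinate $\delta$, with the least significant bit first. The bijection $\mathit{next}_\delta$ increments coordinate $\delta$. A \emph{tiling} is a map $\lambda:\{0,1\}^L\to\Gamma$ with $\lambda(0^L)=s_0$ and $(\lambda(u),\lambda(\mathit{next}_\delta(u)))\in R_\delta$ for all $u$ and $\delta$. The side length is triply exponential. The existence of a tiling is therefore 3NEXPTIME-hard, by the standard encoding of computations on a torus~\cite[Section~6.1]{BGG97}, with the input word built into the tiles.

\smallskip\noindent
\emph{The protocol.}
A trace is divided into \emph{blocks} of $2^n$ steps. In each block, the system outputs two numbers $\pos$ and $\len$, one bit per step. It also outputs the following values, which are constant during the block: two bits $b_1,b_2$, a \emph{reply} in $\Gamma\cup\{1,2,-\}$, and a \emph{mode}. The mode is either \emph{normal} or a \emph{test mode} $(\delta,s_1,s_2)$.

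A block is \emph{closing} if $\pos=\len$. In the last step of a block, the environment may give one command. Without a command, $\len$ and the mode stay the same, and $\pos$ is incremented, or set to $0$ after a closing block. Every command sets $\pos$ to $0$. A \emph{frame} extends from a block with $\pos=0$ to the next block that is closing or has a command. \emph{Track} $r$ of a frame is the sequence of bits $b_r$ in its non-closing blocks. There are four kinds of commands.
\begin{itemize}
\item $\mathit{extend}_\beta$, for $\beta\in\{0,1\}$, is legal in a closing block with $\len<L$. It increments $\len$.
\item $\mathit{test}(r,\delta,s_1,s_2)$, with \emph{role} $r\in\{1,2\}$ and $(s_1,s_2)\notin R_\delta$, is legal in a closing block with normal mode, $\len=L$, and reply $s_r$. It sets the mode to $(\delta,s_1,s_2)$.
\item $\mathit{challenge}_r$ is legal in a non-closing block. If the previous command was a test, then $r$ must be its role. The command sets $\len$ to the current value of $\pos$ and the mode to normal. Its \emph{flag} is the bit $b_r$ of the current block.
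\item $\mathit{finish}$ is legal in a closing block with a test mode. No command is legal after it.
\end{itemize}
We associate two counters $B_0,B_1$, initially $0$, with a trace. They are not output. They change only at a command $\mathit{extend}_\beta$ whose previous command was a challenge. If the flag of that challenge is $1-\beta$, then $B_\beta$ is incremented and $B_{1-\beta}$ is reset to $0$. Otherwise, both counters are reset.

Under the assumption that all commands are legal, the specification requires the following guarantees.
\begin{description}
\item[(G1)] Initially, $\pos=\len=0$ and the mode is normal. These values evolve as described.
\item[(G2)] Closing blocks have $b_1=b_2=0$. In normal mode, the two tracks agree. In mode $(\delta,s_1,s_2)$, track~2 is obtained from track~1 by $\mathit{next}_\delta$, bit by bit.
\item[(G3)] In a closing block with normal mode and $\len=L$, the reply is a tile, and it is $s_0$ if the tracks are $0^L$. In the block after $\mathit{finish}$, the reply is the role of the last test. In all other blocks, it is $-$.
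\item[(G4)] A counter that is incremented infinitely often is reset infinitely often.
\end{description}
Appendix~\ref{app:formula} expresses the specification by an LTL formula of polynomial size. No guarantee compares the tracks of different frames. We will see that (G4) forces the system to repeat them nevertheless.

\begin{lemma}\label{lem:complete}
If there is a tiling $\lambda$, then a window system realizes the specification.
\end{lemma}
\begin{proof}
The system has a current \emph{name} $u\in\{0,1\}^{\len}$, which it shows on both tracks in normal mode. The command $\mathit{extend}_\beta$ appends $\beta$ to the name. The command $\mathit{challenge}_r$ replaces it by the first $\pos$ bits of track $r$. When a tile is required, the reply is $\lambda(u)$.

After a test with role $r$, the system shows $u$ on track $r$ and completes the other track according to (G2). It then repeats these tracks $u_1,u_2$. After $\mathit{finish}$, it replies $1$ if $\lambda(u_1)=s_1$, and $2$ otherwise. This is correct, because $\lambda(u_r)=s_r$ holds for the actual role and cannot hold for both roles. On legal traces, every output is determined by the previous frame and the current one. A window of length $3(L+1)2^n$ therefore suffices.

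For (G4), we show that the counters are bounded. Let $W=2^L-1$. Let $\mathit{lo}(u)$ and $\mathit{hi}(u)$ be the $L$-bit numbers $u0\ldots0$ and $u1\ldots1$, now read with the most significant bit first. During a test, $u$ refers to the track of the actual role. We claim that
\begin{align*}
B_1&\leq\mathit{hi}(uf), & B_0&\leq W-\mathit{lo}(uf) &&\text{after a challenge with flag }f,\\
B_1&\leq\mathit{lo}(u), & B_0&\leq W-\mathit{hi}(u) &&\text{initially and after any other command.}
\end{align*}
Both lines imply $B_1\leq\mathit{hi}(u)$ and $B_0\leq W-\mathit{lo}(u)$. A challenge thus establishes the first line, because the new name followed by the flag is a prefix of the old name. The second line is preserved when the name is extended or stays the same. An extension after a challenge establishes it, since $\mathit{hi}(u0)+1=\mathit{lo}(u1)$.\qed
\end{proof}

\begin{lemma}\label{lem:sound}
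If a window system realizes the specification, then there is a tiling.
\end{lemma}
\begin{proof}
Let $k$ be the length of the window. We consider legal finite traces without $\mathit{finish}$ that end at a frame boundary. They satisfy (G1)--(G3), because they can be continued legally without further commands.

The \emph{situation} of such a trace consists of its log, the values of $\len$ and the mode for the next frame, and the flag or role of the last command if that is a challenge or a test. Traces with the same situation have the same legal continuations, with the same outputs and counter operations. There are finitely many situations. Hence the counters are bounded: otherwise, the environment could repeat a cycle with an increment and no reset, violating (G4). Let $B_\beta(\kappa)$ be the largest value of $B_\beta$ on a trace with situation $\kappa$, or $-\infty$ if there is no such trace. Along a continuation without resets, these values do not decrease.

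For every $u\in\{0,1\}^{\leq L}$, we define thresholds $\theta_0(u),\theta_1(u)\geq0$. We call $\kappa$ \emph{$u$-heavy} if $B_\beta(\kappa)\geq\theta_\beta(u)$ for both $\beta$. The \emph{own track} is the track of the role in a test mode, and track~1 in normal mode. The thresholds will have two properties.
\begin{enumerate}
\item[(a)] Some $u$-heavy situation has $\len=|u|$, normal mode, and no flag.
\item[(b)] After a $u$-heavy situation with $\len\geq|u|$, the own track of the next frame begins with $u$, unless a command interrupts it.
\end{enumerate}
For $u=\epsilon$, both thresholds are $0$. Suppose that (a) and (b) hold for $u$, where $j=|u|<L$. Starting from a $u$-heavy situation with $\len=j$, let $k$ frames pass without a command. By (b) and (G1)--(G3), these frames are completely determined by $u$. They lead to a log $\ell_u$ that does not depend on where we started. Let $\kappa$, $\kappa_0$, and $\kappa_1$ be the situations with log $\ell_u$, $\len=j$, and normal mode that have no flag, flag $0$, and flag $1$, respectively. By (a), $\kappa$ is $u$-heavy. We put
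\[
\theta_\beta(u\beta)=\max\{\theta_\beta(u),\,B_\beta(\kappa_{1-\beta})+1\},\qquad
\theta_{1-\beta}(u\beta)=\theta_{1-\beta}(u).
\]
A frame that ends with $\mathit{extend}_\beta$ leads to the same situation from $\kappa$ and from $\kappa_{1-\beta}$, because their logs agree. It preserves both counters in the first case and increments $B_\beta$ in the second. This proves (a) for $u\beta$.

For (b), take a $u\beta$-heavy situation with $\len>j$. It is $u$-heavy, so the own track begins with $u$. Suppose that the next bit is $1-\beta$. The environment challenges this bit and lets $k$ frames pass. This leads to $\kappa_{1-\beta}$ without a reset. Hence
\[
B_\beta(\kappa_{1-\beta})\;\geq\;\theta_\beta(u\beta)\;\geq\;B_\beta(\kappa_{1-\beta})+1,
\]
where all values are finite. This contradiction completes the induction.

For every $u$ of length $L$, fix a situation as in (a). The next frame shows $u$ and ends with a tile, which we call $\lambda(u)$. By (G3), $\lambda(0^L)=s_0$. Suppose that $u_2=\mathit{next}_\delta(u_1)$ and $(\lambda(u_1),\lambda(u_2))\notin R_\delta$. For $r=1,2$, end the frame that defines $\lambda(u_r)$ with $\mathit{test}(r,\delta,\lambda(u_1),\lambda(u_2))$. All situations that follow without a command are $u_r$-heavy. By (b) and (G2), both executions therefore show the same frames, with tracks $u_1$ and $u_2$. If the environment plays $\mathit{finish}$ at the end of the $k$-th such frame, then the logs agree, and so do the next replies. This contradicts (G3). Hence $\lambda$ is a tiling.\qed
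\end{proof}

Lemmas~\ref{lem:complete} and~\ref{lem:sound} complete the proof of Theorem~\ref{th:main}. Adding an unused input $\upd$ to a formula gives the following special case.

\begin{corollary}[Sliding Windows]
It is 3NEXPTIME-complete to decide whether an LTL formula is realized, for some $k$, by a controller whose output depends only on the inputs and outputs of the last $k$ steps.
\end{corollary}

\section{Related Work}

Our starting point is the work of Finkbeiner, Klein, and Metzger~\cite{FKM21}, from which we take LiveLTL and the view of a live system as a sequence of implementations. Controller updates have also been synthesized for scenario-based specifications~\cite{GGP12}, discrete event systems~\cite{Nah20}, and GR(1)~\cite{AMSY22}. De Giacomo et al.~\cite{DLPPV26} add LTL$_f$ goals during an execution. These approaches have access to the state or the history of the running controller. Saur et al.~\cite{Saur15} discuss the practical limits of recovering state by replaying a recorded execution, including the cost of the recording.

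Pacut et al.~\cite{Pac21} study online algorithms that depend only on the latest inputs. They note that such algorithms tolerate restarts, and they synthesize optimal ones for a given horizon. An unknown horizon appears in the work of Salo and T\"orm\"a~\cite{ST15} on right inverses of block maps. It also appears in the work of van Gool, with Marti and Sweering, on maps from de Bruijn graphs into a given graph~\cite{vG24}. These two works are technically closest to Lemma~\ref{lem:construct}, and the separate treatment of markers and periodic words comes from that tradition~\cite{LM95}. Their correctness conditions are local, and their maps forget in every step. Our setting has liveness conditions and memory between updates.

Delay games ask the opposite question, namely how much of the \emph{future} a system needs to see. Bounded lookahead suffices for regular conditions whenever any lookahead does~\cite{HKT12,KZ16a}, and the problem is 3EXPTIME-complete for LTL~\cite{KZ16b}. These proofs also classify words by their effect on an automaton, and their lower bounds also let the opponent point at errors in long counters. Our counting vectors come from bounded synthesis~\cite{SF07,FJR09}. Prescriptions that depend on shared information follow the common information approach to decentralized control~\cite{NMT13}.

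\section{Conclusion}

We showed that it is 3NEXPTIME-complete to decide whether finite-state implementations can maintain an LTL specification through a sequence of live updates, given only a bounded log of all inputs and outputs. Handover invariants describe when this is possible: pasts that the environment can force onto the same cycle must be able to survive the next update together, and all other pasts can be told apart. Our bound on the length of the log is elementary, but we do not claim that it is optimal. Determining the optimal length, and finding fragments for which short logs can be synthesized efficiently, remain for future work.

\appendix

\section{The Formula for the Lower Bound}\label{app:formula}

We express the protocol of Section~\ref{sec:lower} as an implication from legality to the guarantees. Every command, mode, and reply has its own proposition. Exactly one mode and one reply must hold in each step, and at most one command is legal. We write $\mathit{cmd}$ for the disjunction of all commands, and $\mathit{test}_r$ for the disjunction of the tests with role $r$.

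\subsection{Local Conditions}

The system outputs a cyclic $n$-bit step counter $z_1,\ldots,z_n$, which starts at $0$. The last step of a block is marked by $\mathit{last}=\bigwedge_iz_i$. The numbers $\pos$ and $\len$ are written with the least significant bit first. Since $\len\leq L$, we have $\len=L$ iff its bit in the last step is set.

Auxiliary outputs hold the carries of $\pos+1$ and $\len+1$, the parity of $\pos$, and the carry of $\mathit{next}_\delta$, which is $0$ in normal mode. Two more record whether $\pos$ and $\len$ have agreed so far in the block, and whether the tracks have been zero so far in the frame. Each auxiliary output is a fixed function of the current frame up to the current step, so it gives the system no additional choice. All of them are defined by initial conditions and constraints between consecutive steps.

With these outputs, constraints of the same kind express (G2), the evolution of the mode, and the parts of (G3) and of legality that do not refer to an earlier command. The remaining legality conditions are
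\[
\Glob\bigl(\mathit{test}_r\rightarrow\Next\neg(\neg\mathit{cmd}\Until\mathit{challenge}_{3-r})\bigr)
\quad\text{and}\quad
\Glob(\mathit{finish}\rightarrow\Next\Glob\neg\mathit{cmd}).
\]
The reply after $\mathit{finish}$ is fixed by
\[
\Glob\bigl(\mathit{test}_r\rightarrow\Next\neg(\neg\mathit{cmd}\Until(\mathit{finish}\wedge\Next\neg\mathit{reply}_r))\bigr).
\]

\subsection{Counters}

Let $\mathit{flag}_f$ be the Boolean formula stating that a challenge with flag $f$ occurs. We attribute each counter operation to the challenge that precedes it:
\begin{align*}
\mathit{inc}_\beta&=\mathit{flag}_{1-\beta}\wedge\Next(\neg\mathit{cmd}\Until\mathit{extend}_\beta),\\
\mathit{reset}_\beta&=(\mathit{flag}_0\vee\mathit{flag}_1)\wedge\Next\bigl(\neg\mathit{cmd}\Until(\mathit{extend}_0\vee\mathit{extend}_1)\bigr)\wedge\neg\mathit{inc}_\beta.
\end{align*}
Then (G4) is $\bigwedge_\beta(\Glob\Ev\mathit{inc}_\beta\rightarrow\Glob\Ev\mathit{reset}_\beta)$.

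\subsection{The Numbers $\pos$ and $\len$}

In formulas, $\pos$ and $\len$ denote the current bits of these numbers. Their initial values are fixed by $\mathit{last}\Rel(\neg\pos\wedge\neg\len)$. For $p\in\{\pos,\len\}$, let $p'$ be a formula for the value that (G1) requires of $p$ at the same step of the next block. It is a Boolean combination of the current bits, the carries, and formulas $\neg\mathit{last}\Until(\mathit{last}\wedge\alpha)$, where $\alpha$ tests for a command or for a closing block.

We add an input $\mathit{audit}$, which may legally occur at most once, and require
\[
\Glob\Bigl(\mathit{same}\wedge\bigl(\neg\mathit{last}\Until(\mathit{last}\wedge\Next(\neg\mathit{last}\Until\mathit{audit}))\bigr)
\rightarrow\bigwedge_{p}\bigl(p'\leftrightarrow\Ev(\mathit{audit}\wedge p)\bigr)\Bigr),
\]
where $\mathit{same}=\bigwedge_i\bigl(z_i\leftrightarrow\Ev(\mathit{audit}\wedge z_i)\bigr)$. The premise holds exactly one block before the audit. The formula thus states that the two bits in the audited step are correct.

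A system that satisfies (G1) and ignores $\mathit{audit}$, like the one in Lemma~\ref{lem:complete}, satisfies this formula. Conversely, suppose that a system outputs a wrong bit on a legal trace without an audit. The environment can raise $\mathit{audit}$ in the step of the first wrong bit and give no commands from that step on. This does not change the output of that step, so the formula is violated. Every system that realizes the formula therefore satisfies (G1)--(G4) on all legal traces without an audit. These are the only traces used in Lemma~\ref{lem:sound}.

All formulas have size polynomial in $n+|\Gamma|$, and none of them mentions $\upd$.

\end{document}
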